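# Where a random left-right path ends: the limit and the cube-root law of variable importance under daughter assignment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random left-right daughter assignment was introduced as a stand-in for permutation variable importance (VIMP). We ask what it estimates when the trees are grown by CART, and how accurately. In additive models it resamples a variable from a distribution determined by the signal, which we call the bisection law. As a result, forests report a nonzero association between independent variables that do not interact. For a tree of growing depth with one informative variable, the VIMP converges at rate $n^{-1/3}$, and its limit law is an infinite series of independent Chernoff variables. Permutation importance for the same tree is asymptotically normal at rate $n^{-1/2}$. In the minimax sense, no estimator improves on the cube-root rate.

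## Contents

1. Introduction
2. Trees and two noising processes
3. The bisection law
4. Forests and paired associations
5. Cube-root fluctuations
6. Two examples

## 1. Introduction

A regression tree [1] predicts by passing a case from the root to a terminal node. The importance of a variable can be measured by corrupting this passage and recording the loss in accuracy. Random forests [2] do so by permuting the variable. Ishwaran [3] proposed tossing a fair coin to choose the daughter node, either throughout each maximal subtree of the variable or only at its own splits. He analyzed the first version, assuming that the signal is built from the basis functions of the fitted trees and that the terminal values converge. The second version was left unanalyzed, and it became the definition of VIMP in random survival forests [4].

The formulas in [3] take the tree as given. CART, however, places its splits according to the signal, so the coins resample the variable from a distribution that the tree has itself produced. Which distribution is this, and how well does a finite sample determine it?

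Theorem 2 identifies the distribution and gives the limits of VIMP and of paired associations in forests. By Theorem 1, among continuous effects of bounded variation, only linear ones make the coins reproduce permutation. Our main result, Theorem 3, shows that even then the two importances differ sharply. The coins retain the sampling error of the split points at every level of the tree, which leads to a non-normal cube-root limit. Theorem 4 shows that this rate is a property of the quantity being estimated.

The closest earlier work is of two kinds. Bénard, Da Veiga and Scornet [5] found the limits of several permutation importances for CART forests (see also [6]). Their results do not cover daughter assignment and give no limit distribution. Bühlmann and Yu [7] and Banerjee and McKeague [8] developed cube-root asymptotics for a single split. Theorem 3 involves polynomially many splits, each chosen in a node that depends on the same data. Every level has errors of order $n^{-1/3}$, so the errors must be shown to cancel. We know of no earlier limit distribution for daughter assignment VIMP.

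## 2. Trees and two noising processes

The learning data are $n$ independent copies of $(Y,\mathbf x)$, where
$$Y=\mu(\mathbf x)+\varepsilon,\qquad \mu(\mathbf x)=\sum_{j=1}^d f_j(x_j).$$
Here $d$ is fixed, $\mathbf x$ is uniform on $[0,1]^d$ and the $f_j$ are continuous. The error is independent of $\mathbf x$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

A split sending a fraction $p$ of a node to the left has *gain* $p(1-p)(\bar Y_L-\bar Y_R)^2$. At each node we draw *mtry* candidate variables uniformly and take the split of largest gain among them. Split values are observed values, and terminal values are node means. A forest averages $B$ such trees, with $B$ fixed. As in the theory of [3], there is no bootstrapping.

DEFINITION 1. Let $S$ be a set of variables. Under *split noising*, a test case chooses its daughter by a fair coin at every node that splits on a variable in $S$, and otherwise moves as usual. Under *subtree noising*, it uses a coin at the first such node and at all later nodes. Different trees use independent coins.

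Let $\hat\mu$ be the forest predictor and $\hat\mu_S$ its version under split noising. The VIMP and the association of [3] are
$$\Delta_S=\mathbb E(Y-\hat\mu_S(\mathbf x))^2-\mathbb E(Y-\hat\mu(\mathbf x))^2,\qquad A_{vw}=\Delta_{\{v,w\}}-\Delta_v-\Delta_w.$$
We take these expectations over the test case and the coins only, so $\Delta_S$ is random. A superscript "sub" indicates subtree noising. The permutation importance $\Pi_v$ is defined in the same way, with $x_v$ replaced by an independent copy.

## 3. The bisection law

Let $f$ be continuous on $[0,1]$, let $\bar f_I$ be its mean over an interval $I$, and put $\bar f=\bar f_{[0,1]}$. For $a<c<b$ define
$$\Psi(c)=\int_c^b(f-\bar f_{[a,b]}),\qquad \omega(c)=\sqrt{(c-a)(b-c)}.$$
The population gain from splitting $[a,b]$ at $c$ is $G(c)=(\Psi/\omega)^2$, extended by zero at the endpoints. Differentiation gives
$$(\Psi/\omega)'=-H/\omega,\qquad H(a,b,c)=f(c)-\tfrac12\bigl(\bar f_{[a,c]}+\bar f_{[c,b]}\bigr).\tag{3.1}$$
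Every best split therefore satisfies the familiar equation $H=0$ [8, 9].

DEFINITION 2. Index nodes by binary words $t$, of length $|t|$. Start from $I_\emptyset=[0,1]$, and divide each $I_t=[a_t,b_t]$ at a best split $c_t$ into $I_{t0}=[a_t,c_t]$ and $I_{t1}=[c_t,b_t]$. Call $f$ *regular* if all these best splits are unique. The interval reached by $k$ fair coins has mean length $2^{-k}$, so the path converges almost surely to a point $Z_f$. Its distribution is the *bisection law* of $f$.

With $U$ uniform on $[0,1]$ and independent of $Z_f$, put
$$\gamma(f)=\mathbb Ef(Z_f)-\bar f,\qquad D(f)=\mathbb E\bigl(f(U)-f(Z_f)\bigr)^2.$$

**Theorem 1.** *Let $f$ be continuous and of bounded variation.*

(a) *The bisection law is uniform, for some choice of best splits, if and only if $f$ is affine.*

(b) *Suppose $f$ is strictly monotone and not affine. Then $\gamma(f)>0$ if $f$ is convex, and $\gamma(f)<0$ if $f$ is concave.*

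PROOF. (a) Midpoints are best splits of an affine function. Conversely, suppose $Z_f$ is uniform. Then $|I_t|\ge2^{-|t|}$ for all $t$, so every split is a midpoint and $H=0$ reads $f(c_t)=\bar f_{I_t}$. It follows that $f(c_t)=\frac12(f(c_{t0})+f(c_{t1}))$. In terms of the Stieltjes measure $df$, this says
$$df(I_{t0})=df(I_{t00})+df(I_{t10}).$$
Thus $I_t\mapsto df(I_{t0})$ is additive and dominated by $|df|$. By martingale convergence there is a bounded function $\theta$ such that $df(I_{t0})=\int_{I_t}\theta\,df$ for all $t$.

Let $I_t$ have midpoint $c$ and length $2r$. Put $e=df(I_{t10})$, so that $\Psi(c)=re$, and suppose $e>0$. Optimality of $c$ gives $\Psi(c+u)\le e\sqrt{r^2-u^2}$, and hence
$$\int_c^{c+u}(f-f(c))\ge \frac{eu^2}{2r}.$$
For $u=2^{-j}r$, the left side equals $u\,(f(c+u/2)-f(c))$. Replacing $f$ by $-f$ when $e<0$, we obtain
$$df(I_{s0^j})/df(I_s)\ge2^{-j-1}\tag{3.2}$$
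whenever $s$ ends in $10$ and $df(I_s)\ne0$. By symmetry, the same holds with $1^j$ in place of $0^j$ when $s$ ends in $01$.

For $|df|$-almost every $x$, as $I_s$ shrinks to $x$, dyadic differentiation gives $|df(I_s)|\sim|df|(I_s)>0$ and $\int_{I_s}|\theta-\theta(x)|\,|df|=o(|df|(I_s))$. So for each fixed $j$,
$$df(I_{s0^j})/df(I_s)\to\theta(x)^j,\qquad df(I_{s1^j})/df(I_s)\to(1-\theta(x))^j.$$
Since $df$ has no atoms, almost every $x$ has infinitely many blocks $10$ and $01$ in its binary expansion. By (3.2), both limits are at least $2^{-j-1}$ for every $j$, which forces $\theta(x)=1/2$. Thus $df(I_{t0})=df(I_t)/2$ for all $t$, and $f$ is affine.

(b) By reflection and change of sign, assume $f$ is increasing and convex. If $\beta>0$ is a subgradient at $c$, then
$$f(c)-\bar f_{[a,c]}\le\beta(c-a)/2,\qquad \bar f_{[c,b]}-f(c)\ge\beta(b-c)/2.$$
So $H=0$ implies $c\ge(a+b)/2$, strictly at the root. By induction, $c_t$ is at least the dyadic point indexed by $t$. Hence $Z_f$ strictly dominates $U$ stochastically. □

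## 4. Forests and paired associations

In this section a split is admissible if each daughter has at least $\ell_n$ cases, where $\ell_n/\log n\to\infty$ and $\ell_n/n\to0$. Trees are grown until no admissible split remains.

**Theorem 2.** *Suppose $f_v$ is regular for each $v\in S$. For every value of mtry,*
$$\Delta_S\ \xrightarrow{P}\ \sum_{v\in S}\Bigl(\operatorname{Var}f_v(U)+\frac1B\operatorname{Var}f_v(Z_{f_v})\Bigr)+\Bigl(\sum_{v\in S}\gamma(f_v)\Bigr)^2.\tag{4.1}$$
*In particular, for distinct $v,w\in S$, a single tree has $\Delta_v\to D(f_v)$, and every forest has $A_{vw}\to2\gamma(f_v)\gamma(f_w)$.*

PROOF. Boxes cut out at most $(n+1)^{2d}$ subsets of the data. Hence $e_n$, the largest absolute mean error over boxes holding at least $\ell_n$ cases, is $o_P(1)$. Combine this with the Glivenko–Cantelli theorem for boxes. Uniformly over boxes of volume bounded below, the gain of an admissible split on $x_j$ is within $o_P(1)$ of the gain $G$ of $f_j$ on side $j$ of the box.

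Consider one tree. Give each $v\in S$ its own coin sequence, whose $i$th coin is used at the $i$th split on $x_v$. Let $\tilde{\mathbf x}$ be $\mathbf x$ with each $x_v$, $v\in S$, replaced by the point $Z_{f_v}$ that these coins select. Let $Q_k$ be the closed cell at depth $k$ on the noised path, with the terminal cell repeated if necessary. For every $k$,
$$|\hat\mu_S(\mathbf x)-\mu(\tilde{\mathbf x})|\le e_n+\sup_{Q_k}|\mu-\mu(\tilde{\mathbf x})|.\tag{4.2}$$

The points $\mathbf x$ and $\tilde{\mathbf x}$, the coins, and the cells, candidate sets and splits along the path form a random element of a compact product space. From any subsequence, extract a further one along which this element converges in distribution. By induction on $k$, the following hold almost surely in the limit:

- $Q_k$ has positive volume and contains $\tilde{\mathbf x}$;
- for $v\in S$, side $v$ of $Q_k$ is the interval of Definition 2 selected by the coins used so far;
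- the split of $Q_k$ maximizes $G$ over the candidates.

The third statement follows from positive volume and the approximation of gains. With regularity, it gives the second statement at the next depth. For $j\notin S$, side $j$ of $Q_k$ contains $x_j$, and at most $2^k$ cells can be $Q_k$. This side is therefore shorter than $u$ with probability at most $2^ku$, which gives positive volume.

We now adapt an argument of [10]. Along the limiting path, side $j$ decreases to an interval $J_j$. The gains of the splits tend to zero, since either $J_j$ is a point or the fraction of side $j$ discarded at a step tends to zero. If $f_j$ were not constant on $J_j$, the best gain on $x_j$ would stay bounded away from zero. This is impossible, because $x_j$ is a candidate infinitely often. So the supremum in (4.2) tends to zero as $k\to\infty$.

Therefore $\hat\mu_S(\mathbf x)-\mu(\tilde{\mathbf x})\to0$ in probability for each tree. This includes the case $S=\emptyset$. Terminal values are bounded by $\|\mu\|_\infty+e_n$, so
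$$\Delta_S\xrightarrow{P}\mathbb E\Bigl(\sum_{v\in S}\Bigl[f_v(x_v)-\frac1B\sum_{i=1}^Bf_v(Z_{v,i})\Bigr]\Bigr)^2,$$
where the $Z_{v,i}$ are independent copies of $Z_{f_v}$. Expanding the square gives (4.1). □

For permutation, $U$ takes the place of $Z_{f_v}$, so the limiting association is zero. With coins, the limiting associations are the off-diagonal entries of a matrix of rank at most one, and adding trees does not reduce them. In [3], positive values are attributed to correlation and negative values to interaction. By Theorem 1(b), curvature alone produces both signs.

### 4.1. Subtree noising

The original process also reports associations in additive models. Let $g_j$ be the largest gain of $f_j$ on $[0,1]$.

**Corollary 1.** *If mtry $=d$ and $g_v>g_w>0$, then*
$$A^{\rm sub}_{vw}=-\Delta^{\rm sub}_w+o_P(1)\le-\operatorname{Var}f_w(U)+o_P(1).$$

PROOF. Take $S=\emptyset$ in the preceding proof. The limiting path meets a split on $x_v$, since $f_v$ is constant on $J_v$. Until then the gain $g_v$ is available, so no split on $x_w$ occurs. With probability tending to one, a test case therefore meets $x_v$ before $x_w$ in every tree. This gives $\Delta^{\rm sub}_{\{v,w\}}-\Delta^{\rm sub}_v=o_P(1)$. The inequality holds because $\hat\mu$ is consistent and the predictor with $x_w$ noised does not depend on $x_w$. □

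## 5. Cube-root fluctuations

We use the following condition.

**(C)** $f\in C^3[0,1]$ is regular, $f'>0$, and $V_t=\partial_cH(a_t,b_t,c_t)>0$ for all $t$.

This imposes at each node the nondegeneracy used for a single split in [8]. The proof of the next lemma shows that uniqueness and $V_t>0$ are automatic at all but finitely many nodes.

### 5.1. How a displaced split affects its descendants

**Lemma 1.** *Assume (C). For some $\kappa>0$, the following hold uniformly over all sufficiently short intervals $[a,b]$ and a neighborhood of each of the finitely many remaining $I_t$. Here $h=b-a$.*

(a) *The best split $c^*(a,b)$ is unique and has two bounded derivatives. It equals $(a+b)/2+O(h^2)$ and lies at least $\kappa h$ from each endpoint. Its first partial derivatives are positive and equal $1/2+O(h)$. Moreover, $|I_t|\asymp2^{-|t|}$.*

(b) *The maximum $z^*$ of $\Psi/\omega$ is of order $h$, and $z^*-\Psi(c)/\omega(c)\ge\kappa(c-c^*)^2/h$. The function $P=z^*\omega-\Psi$ satisfies $P(c^*)=P'(c^*)=0$ and $P''(c^*)=\partial_cH(a,b,c^*)\ge\kappa$.*

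(c) *For $\phi\in C^2$, the endpoint $Z$ of a coin path started in a short interval $[a,b]$ satisfies $\mathbb E\phi(Z)=\frac12(\phi(a)+\phi(b))+O(h^2)$.*

PROOF. With $c=a+hu$,
$$\frac{\Psi}{\omega}=h\sqrt{u(1-u)}\;m(u),\qquad m(u)=\int_0^1\!\!\int_0^1 r f'\bigl((1-r)c+r(a+r'h)\bigr)\,dr'\,dr.$$
The function $m$ lies between positive constants. So the best $u$ is bounded away from 0 and 1, and interval lengths decay geometrically.

Also $m=f'(a)/2+O(h)$ in the $C^2$ norm. This gives uniqueness and quadratic growth for short intervals. Near the remaining $I_t$, both follow from (C), (3.1) and compactness. The identities for $P$ follow from (3.1).

Next,
$$H=f(c)-\tfrac12\int_0^1\bigl[f(c+r(a-c))+f(c+r(b-c))\bigr]dr.$$
Thus $H$ is $C^3$ and is $O(h^2)$ at the midpoint. We have $\partial_cH=f'(a)/2+O(h)$, while $\partial_aH$ and $\partial_bH$ are negative and equal $-f'(a)/4+O(h)$. The implicit function theorem gives the assertions about $c^*$. A daughter has relative length $1/2+O(h)$, and these errors are summable along a path, so $|I_t|\asymp2^{-|t|}$.

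For (c), one coin toss changes the expectation of $\frac12(\phi(a)+\phi(b))$ by $O(h^2)$. Sum over the tosses. □

Let $p_t,q_t$ be the partial derivatives of $c^*$ at $(a_t,b_t)$. Given numbers $r_t$, consider the recursion
$$\delta(0)=\delta(1)=0,\qquad \delta(c_t)=p_t\delta(a_t)+q_t\delta(b_t)+r_t.\tag{5.1}$$
Its solution has the form
$$\delta(c_s)=\sum_t\Lambda_t(c_s)\,r_t,\tag{5.2}$$
where only $s$ and its ancestors contribute. If all $p_t,q_t$ equal $1/2$, then $\Lambda_t$ is, in dyadic coordinates, the tent of height one over node $t$. In general $p_t$ and $q_t$ are positive and equal $1/2+O(2^{-|t|})$, so $\Lambda_t$ is within fixed constant factors of that tent.

For $\phi\in C^2$, define
$$w_t^K=2^{-K}\sum_{|s|<K}\phi'(c_s)\Lambda_t(c_s),\qquad w_t=\lim_{K\to\infty}w_t^K.\tag{5.3}$$
The limit exists. Indeed, for $|s|=K>|t|$, the value of $\phi'\Lambda_t$ at $c_s$ is within $O(2^{-K})$ of the mean of its values at $a_s$ and $b_s$, so $w_t^{K+1}-w_t^K=O(2^{-K})$. Comparison with the tent shows that $w_t^K=O(2^{-|t|})$ uniformly, and that $w_t>0$ if $\phi'>0$ on $I_t$.

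### 5.2. A perturbation bound for the whole tree

Fix $\tau>0$, and let the depth $K=K_n$ satisfy
$$n^{1/6+\tau}\le2^K\le n^{1/3-\tau}.\tag{5.4}$$
Put
$$L=\log^2n,\qquad\rho_0=Ln^{-1/3},\qquad\rho=L^2n^{-1/3},\qquad\eta=n^{-1/3-\tau/3}.$$
Let $\Gamma$ be either $[0,1]$ or the grid $\{0,1/n,\dots,1\}$. On $\Gamma$, let $R(u)=\int_0^uf+N(u)+E(u)$, where
$$|N(u)-N(u')|\le L\sqrt{|u-u'|/n},\qquad|E(u)-E(u')|\le Ln^{-1/2}|u-u'|.\tag{5.5}$$
Grow a tree by splitting each node $[a,b]$ at a maximizer over $\Gamma\cap(a,b)$ of $|\Psi_R|/\omega$, where
$$\Psi_R(c)=\frac{c-a}{b-a}\bigl(R(b)-R(c)\bigr)-\frac{b-c}{b-a}\bigl(R(c)-R(a)\bigr).$$
Denote its nodes by $[\hat a_t,\hat b_t]$ and its splits by $\hat c_t$. Set
$$\delta(c_t)=\hat c_t-c_t,\qquad y_t=c_t+p_t\delta(a_t)+q_t\delta(b_t),$$
so that (5.1) holds with $r_t=\hat c_t-y_t$. Finally, let $M_t(y)$ be the smallest minimizer over $c\in\Gamma$ of
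$$\tfrac12V_t(c-y)^2+N(c).$$

**Lemma 2.** *Assume (C). For large $n$ and all $|t|<K$, the map $M_t$ is nondecreasing, $|M_t(y)-y|\le\rho_0$ on $[0,1]$, $|\delta(c_t)|\le\rho$, and*
$$M_t(y_t-\eta)\le\hat c_t\le M_t(y_t+\eta).\tag{5.6}$$
*Moreover, for $\phi\in C^2$,*
$$2^{-K}\sum_{|s|=K}\frac{\phi(\hat a_s)+\phi(\hat b_s)}2=\mathbb E\phi(Z_f)+2^{-K}\sum_{|s|<K}\phi'(c_s)\delta(c_s)+o(n^{-1/3}).\tag{5.7}$$

PROOF. We use an elementary comparison. If $F_1-F_2$ is strictly decreasing, then every minimizer of $F_1$ is at least every minimizer of $F_2$. This shows that $M_t$ is nondecreasing. Comparing $M_t(y)$ with the point of $\Gamma$ nearest to $y$ and using (5.5) gives $|M_t(y)-y|=O(L^{2/3}n^{-1/3})=o(\rho_0)$.

We prove (5.6) by induction on depth. Where it holds, $|r_t|\le2\rho_0$. So by (5.2), the endpoints of $[a,b]=[\hat a_t,\hat b_t]$ have moved by $O(K\rho_0)\le\rho$. Since $\rho=o(2^{-K})$, Lemma 1 applies, $h\asymp2^{-|t|}$, and $c^*=y_t+O(\rho^2)$. Put $\chi=L/\sqrt{nh}$. By (5.4), both $\chi$ and $\rho^2/h$ are $o(\eta)$.

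From (5.5), $|\Psi_R-\Psi|\le4\chi\omega$ throughout the node. Let $\hat z$ be the maximum of $|\Psi_R|/\omega$. Lemma 1(b) gives
$$\hat z=z^*+O(\chi),\qquad\Psi_R(\hat c_t)>0,\qquad\hat c_t-c^*=O(\sqrt{h\chi})=o(h).$$
In particular, $\hat c_t$ minimizes $\hat z\omega-\Psi_R$. Up to a constant, this function is $P+N+e$, where
$$e(c)=(\hat z-z^*)\,\omega(c)+E(c)-\frac{c-a}{h}\bigl[(N+E)(b)-(N+E)(a)\bigr].$$

Within distance $\kappa h/2$ of $c^*$, the Lipschitz constant of $e$ is $O(\chi)$, $P(c)$ is at least a fixed multiple of $(c-c^*)^2$, and $P'''=O(1/h)$. Comparing $\hat c_t$ with the point of $\Gamma$ nearest to $c^*$ now gives $\hat c_t-c^*=o(\rho_0)$.

Since $P''(c^*)=V_t+O(\rho)$, on the window $|c-y_t|\le2\rho_0$ we have
$$P'(c)=V_t(c-y_t)+O(\rho^2/h).$$
On this window, then, $\hat c_t$ minimizes $\frac12V_t(c-y_t)^2+N(c)$ plus a function with Lipschitz constant $o(\eta)$. The window also contains $M_t(y_t\pm\eta)$. Replacing $y_t$ by $y_t\pm\eta$ adds a linear function of slope $\mp V_t\eta$, so the comparison principle proves (5.6).

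Finally, expand $\phi$ at each $c_s$ and apply Lemma 1(c). This gives (5.7) with error $O(\rho^2+4^{-K})$, which is $o(n^{-1/3})$ by (5.4). □

### 5.3. The limit distribution

Chernoff's distribution is the law of the almost surely unique minimizer of $\mathbb W(u)+u^2$, where $\mathbb W$ is two-sided standard Brownian motion. It has a symmetric density whose logarithm is asymptotic to $-2|u|^3/3$ [11].

**Theorem 3.** *Let $\mu(\mathbf x)=f(x_1)$, where $f$ satisfies (C). Grow one CART tree with mtry $=d$ to a depth $K$ satisfying (5.4), with no restriction on node sizes. Let $w_t$ be given by (5.3) with $\phi=(f-\bar f)^2$. Under either noising process,*
$$n^{1/3}\bigl(\Delta_1-D(f)\bigr)\ \xrightarrow{d}\ \sum_t w_t\Bigl(\frac{2\sigma}{V_t}\Bigr)^{2/3}\zeta_t,\tag{5.8}$$
*where the $\zeta_t$ are independent Chernoff variables. The series converges in $L_2$, and its law is continuous and not normal. If also $2^K\ge n^{1/4+\tau}$, then for the same tree*
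$$\sqrt n\,\bigl(\Pi_1-2\operatorname{Var}f(U)\bigr)\ \xrightarrow{d}\ \mathcal N\bigl(0,\,4\sigma^2\operatorname{Var}f(U)\bigr).\tag{5.9}$$

PROOF. *Step 1: reduction to the split points.* Label the cases so that their first coordinates satisfy $X_1<\dots<X_n$, and put $X_0=0$, $X_{n+1}=1$. The errors remain independent and identically distributed. Let $\Omega_n$ be the event that, for all possible $i<j$:

1. $|\varepsilon_{i+1}+\dots+\varepsilon_j|\le L\sqrt{j-i}$;
2. $|X_j-X_i-(j-i)/n|\le(\log n)^{3/2}\sqrt{j-i}/n$;
3. every split of the cases $i+1,\dots,j$ on a variable other than $x_1$ has gain at most $L^2/(j-i)$.

Union bounds give $\mathbb P(\Omega_n^c)\le1/n$ for large $n$. For the first two conditions, use the sub-Gaussian and Bernstein inequalities. For the third, a split that separates $k\le m/2$ of $m$ cases has gain $(\sum(Y-\bar Y))^2/(k(m-k))$, where the sum is over a uniformly random $k$-subset. That sum is sub-Gaussian with variance proxy $O(k)$, by Hoeffding's inequality for sampling without replacement applied to its signal part.

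On the grid, take $R(u)=n^{-1}\sum_{i\le nu}Y_i$ and $N(u)=n^{-1}\sum_{i\le nu}\varepsilon_i$. On $\Omega_n$, (5.5) holds. The gain of a split on $x_1$ is exactly $(\Psi_R/\omega)^2$. In a node of length $h$ its maximum is of order $h^2$, which exceeds $L^2/(nh)$. Hence the CART tree splits only on $x_1$ and, in rank coordinates, is the tree of Lemma 2. The whole tree is a maximal subtree for $x_1$, so the two noising processes coincide.

From now on let $h=2^{-K}$ and $\chi=L/\sqrt{nh}$. Writing $m_s$ for the terminal values,
$$\Delta_1=\operatorname{Var}f(U)+2^{-K}\sum_{|s|=K}(m_s-\bar f)^2-\|f-\hat\mu\|_2^2.$$
On $\Omega_n$ we have $m_s=\bar f_{[\hat a_s,\hat b_s]}+O(\chi)$. The last term is therefore $O(h^2)$, and
$$(m_s-\bar f)^2=\tfrac12\bigl(\phi(\hat a_s)+\phi(\hat b_s)\bigr)+O(h^2+\chi).$$
By (5.7),
$$\Delta_1-D(f)=2^{-K}\sum_{|s|<K}\phi'(c_s)\delta(c_s)+o_P(n^{-1/3}).\tag{5.10}$$

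*Step 2: bracketing by two trees with independent errors.* Define $\delta^+$ and $\delta^-$ recursively, both zero at 0 and 1. Let $y_t^\pm$ be
$$c_t+p_t\delta^\pm(a_t)+q_t\delta^\pm(b_t)\pm\eta,$$
rounded to the grid, upward for $+$ and downward for $-$. Let $\xi_t^\pm$ be the smallest minimizer of
$$\tfrac12V_tu^2+N(y_t^\pm+u)-N(y_t^\pm),\qquad u\in n^{-1}\mathbb Z,\quad|u|\le\rho_0.$$
Set $\delta^\pm(c_t)=y_t^\pm+\xi_t^\pm-c_t$. Then $\delta^\pm$ solves (5.1) with $r_t=\xi_t^\pm+O(\eta)$. In particular, $\delta^\pm=O(K\rho_0)$ for every outcome.

Consequently, given $y_t^\pm$, the variable $\xi_t^\pm$ uses only errors $\varepsilon_i$ with $|i/n-c_t|\le\rho$. These windows are disjoint for $|t|<K$, and $y_t^\pm$ depends only on the windows of the strict ancestors of $t$. By stationarity, the conditional law of $\xi_t^\pm$ given all errors outside its window is a fixed law, the same for both signs. So the $\xi_t^+$ are independent, and $\mathbb E\xi_t^+=\mathbb E\xi_t^-$.

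On $\Omega_n$ we have $y_t^\pm+\xi_t^\pm=M_t(y_t^\pm)$. Since $p_t,q_t>0$ and $M_t$ is nondecreasing, (5.6) gives $\delta^-\le\delta\le\delta^+$ by induction. By (5.2), $\mathbb E[\delta^+(c_s)-\delta^-(c_s)]=O(K\eta)$. Therefore, uniformly in $s$,
$$\mathbb E\bigl[|\delta(c_s)-\delta^+(c_s)|;\,\Omega_n\bigr]=O(K\eta+\rho/n)=o(n^{-1/3}).$$
We may thus replace $\delta$ by $\delta^+$ in (5.10), obtaining
$$n^{1/3}\bigl(\Delta_1-D(f)\bigr)=\sum_{|t|<K}w_t^K\,n^{1/3}\xi_t^++o_P(1).\tag{5.11}$$

*Step 3: the individual terms.* Let $(S_j)_{j\in\mathbb Z}$ be a two-sided random walk with $S_0=0$ and increments distributed as $\varepsilon$. Put $\alpha=V_t/(2n)$. Then $n\xi_t^+$ has the law of $J'$, the smallest minimizer of $S_j+\alpha j^2$ over $|j|\le n\rho_0$.

Kolmogorov's maximal inequality on the blocks $2^ix\le|j|<2^{i+1}x$ gives $\mathbb P(|J'|\ge x)=O(n^2/x^3)$. Hence $\mathbb E(n^{1/3}\xi_t^+)^2=O(1)$ uniformly in $t$.

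By Donsker's theorem, with $j=n^{2/3}u$, the process $n^{-1/3}(S_j+\alpha j^2)$ converges on compact sets to $\sigma\mathbb W(u)+V_tu^2/2$. Tight minimizers converge to the minimizer of such a limit when it is continuous, has a unique minimum and diverges at infinity [12, Theorem 2.7]. Brownian scaling then gives
$$n^{1/3}\xi_t^+\xrightarrow{d}(2\sigma/V_t)^{2/3}\zeta_t.$$

The mean needs a sharper bound, because it is summed over $K$ levels. We use stationarity under shifts of the parabola, an idea from [11]. Let $J$ be the smallest minimizer over all of $\mathbb Z$, and let $T(y)=\min_j\{S_j+\alpha(j-y)^2\}$. The variable $T(\pm1)-S_{\pm1}$ has the law of $T(0)$, so $\mathbb ET(\pm1)=\mathbb ET(0)$. But
$$T(\pm1)\le T(0)+\alpha(1\mp2J),$$
and so $|\mathbb EJ|\le1/2$.

Also $\mathbb P(J=j)\le\mathbb P(S_j\le-\alpha j^2)\le\exp(-\kappa'|j|^3/n^2)$ for some $\kappa'>0$. Summing over $|j|>n\rho_0$ gives $\mathbb E|J-J'|=o(1)$. Thus $|\mathbb E\xi_t^+|\le1/n$ for large $n$.

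*Step 4: summation.* The mean of the sum in (5.11) is $O(Kn^{-2/3})$. By independence, the terms with $|t|\ge k$ have total variance $O(\sum_{j\ge k}2^j4^{-j})=O(2^{-k})$. The finitely many other terms converge jointly. Letting $n\to\infty$ and then $k\to\infty$ proves (5.8), and the same variance bound gives $L_2$ convergence of the series.

We have $w_t>0$ whenever $f>\bar f$ on $I_t$. The limit therefore has an independent, nonzero Chernoff summand, so its law is continuous. It is not normal, since by Cramér's theorem independent summands of a normal variable are normal.

*Step 5: permutation importance.* Work on $\Omega_n$ and put $g=f-\bar f$. Expanding squares gives $\Pi_1=2\int_0^1g\hat\mu$. Let $J_s$ be a terminal cell in the original coordinate, holding $n_s$ cases with mean error $\bar\varepsilon_s=O(\chi)$. By the second condition in $\Omega_n$,
$$|J_s|=n_s/n+O(h\chi),\qquad m_s=\bar f_{J_s}+\bar\varepsilon_s+O(h\chi).$$
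Summation by parts and the first condition give
$$\sum_{X_i\in J_s}\bigl(g(X_i)-\bar g_{J_s}\bigr)\varepsilon_i=O(hL\sqrt{nh}).$$
Adding over the $1/h$ cells and using $\chi\le h$,
$$\tfrac12\Pi_1=\sum_s|J_s|\,\bar g_{J_s}m_s=\operatorname{Var}f(U)+\frac1n\sum_{i=1}^ng(X_i)\varepsilon_i+O(h^2+h\chi).$$
The remainder is $o(n^{-1/2})$ when $2^K\ge n^{1/4+\tau}$. The central limit theorem gives (5.9). □

When a split moves, permutation changes the weights of the two daughters to match, whereas a coin keeps both at one half. This accounts for the difference between (5.8) and (5.9). As a consequence, any interval centered at $\Delta_1$ with length $O_P(n^{-1/2})$ covers $D(f)$ with probability tending to zero.

### 5.4. Implications for forests

We have not determined the limit distribution for bootstrapped forests or for several informative variables. The following lower bound does cover those cases, since it applies to every estimator.

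**Theorem 4.** *Let the errors be Gaussian, let $f_1=f$ satisfy (C), and fix the other components. There are $\kappa>0$ and uniformly Lipschitz, increasing functions $f^{(n)}$ converging uniformly to $f$ such that every sequence of estimators $T_n$ satisfies*
$$\liminf_{n\to\infty}\ \max_{f_1\in\{f,f^{(n)}\}}\mathbb P_{f_1}\bigl(|T_n-D(f_1)|\ge\kappa n^{-1/3}\bigr)\ge\tfrac14.$$
*The same holds with $\gamma$ in place of $D$. Ties among the best splits of $f^{(n)}$ may be broken arbitrarily.*

PROOF. Fix $t$ with $f>\bar f$ on $I_t$. Then $w_t>0$ both for $\phi=f$ and for $\phi=(f-\bar f)^2$. Choose $0<\vartheta<\min(V_t,\min f',\sigma/2)$, let $\psi(u)=\min(1,(2-|u|)_+)$, and put
$$f^{(n)}(x)=f(x)+\vartheta n^{-1/3}\psi\bigl(n^{1/3}(x-c_t)\bigr).$$
Apply Lemma 2 with $\Gamma=[0,1]$, $2^K\asymp n^{1/4}$, $E=0$ and $N(u)=\int_0^u(f^{(n)}-f)$. Condition (5.5) holds, and the resulting tree is that of Definition 2 for $f^{(n)}$.

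For $s\ne t$, $N$ is constant within distance $O(\rho)$ of $c_s$. So $M_s(y)=y$ there, and $|r_s|\le\eta$ by (5.6). At $t$ we then have $y_t=c_t+O(\eta)$. The function defining $M_t$ is strictly convex, and $M_t(y)=y-\vartheta n^{-1/3}/V_t$ for $y=c_t+O(\eta)$. Hence $r_t=-\vartheta n^{-1/3}/V_t+O(\eta)$.

All but two cells at depth $K$ miss the support of $f^{(n)}-f$, and Lemma 1(c) applies to them. The two exceptional cells have probability and length $O(2^{-K})$. By (5.7),
$$\mathbb E\phi(Z_{f^{(n)}})-\mathbb E\phi(Z_f)=-\bigl(w_t\vartheta/V_t+o(1)\bigr)n^{-1/3}.$$
Replacing $f$ by $f^{(n)}$ in the integrands that define $D$ and $\gamma$ changes them by only $O(2^{-K}n^{-1/3}+n^{-2/3})$. So $|D(f^{(n)})-D(f)|$ and $|\gamma(f^{(n)})-\gamma(f)|$ are both of exact order $n^{-1/3}$.

The Kullback–Leibler divergence between the two laws of the data is $n\|f^{(n)}-f\|_2^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every test between them thus errs with probability at least $1/4$ under one of them, which gives the result. □

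## 6. Two examples

### 6.1. A linear effect

Let $f(x)=\beta x$ with $\beta>0$. All splits are midpoints and $V_t=\beta/2$, so (C) holds. Each $\Lambda_t$ is a tent, and $w_t=\beta^22^{-|t|}(c_t-\frac12)$. In the setting of Theorem 3, both importances converge to $\beta^2/6$. Yet $\sqrt n(\Pi_1-\beta^2/6)$ is asymptotically $\mathcal N(0,\sigma^2\beta^2/3)$, while
$$n^{1/3}\Bigl(\Delta_1-\frac{\beta^2}6\Bigr)\xrightarrow{d}(4\sigma\beta^2)^{2/3}\sum_{k\ge0}\sum_{j=1}^{2^k}2^{-k}\Bigl(\frac{2j-1}{2^{k+1}}-\frac12\Bigr)\zeta_{k,j}.$$
The squared coefficients in the double sum add to $1/14$.

### 6.2. An exponential effect

Let $f(x)=e^{\lambda(x-1)}$ with $\lambda>0$. With $u=\lambda(c-a)$ and $u'=\lambda(b-c)$,
$$\frac{H}{f(c)}=1-\frac12\Bigl(\frac{1-e^{-u}}{u}+\frac{e^{u'}-1}{u'}\Bigr).$$
This has positive derivative in $c$, so (C) holds. At the root, $H=0$ forces $(e^{u'}-1)/u'<2$, and hence $u'<1.26$. The first coin goes right with probability one half, so
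$$\gamma(f)\ge\tfrac12e^{-1.26}-1/\lambda>0.14-1/\lambda,\qquad\text{while}\qquad\operatorname{Var}f(U)\le1/(2\lambda).$$

As $\lambda$ grows, the limiting permutation importance of this variable tends to zero. By Theorem 2, its limiting VIMP under split noising exceeds $0.019$ for all large $\lambda$, whatever the number of trees. It can therefore outrank a linear effect whose variance is larger by an arbitrary factor. Two independent variables of this kind, entering additively, have limiting association above $0.038$.
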